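# POSTERIOR CONSISTENCY OF SPECIES SAMPLING PRIORS WITHOUT SMOOTHNESS OR SEPARABILITY

Claude

*Autonomous unpublished manuscript*

*Abstract:* We give necessary and sufficient conditions for the weak consistency of an arbitrary species sampling prior at an arbitrary true distribution, assuming only that the posterior is defined. The posterior is consistent in probability if and only if the predictive distribution is consistent in probability and a certain tie probability tends to zero. The tie condition is automatic when the true distribution is discrete or has infinitely many atoms. The criterion for almost sure consistency has one further condition, which disappears when the limit points of the true atoms form a null set, or when consistency is required at all distributions. We also show that a species sampling prior is a total variation limit of species sampling priors consistent at all distributions exactly when its realizations are discrete. For a Pitman-Yor process with positive discount, the approximating priors can be chosen to have the same null sets as the process.

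*Key words and phrases:* Exchangeable partition, Pitman-Yor process, posterior consistency, power law, predictive distribution, species sampling prior.

## 1. Introduction

A species sampling prior is determined by its prediction rule, which gives the probability that the next observation repeats a given earlier value or takes a new one (Pitman (1996)). Outside a few families this rule is far more accessible than the posterior, so one would like to read posterior consistency from it.

James (2008) and Jang, Lee and Lee (2010) showed that the Pitman-Yor process with positive discount is inconsistent at every diffuse distribution other than its base measure. Theorem 4 of the latter paper characterizes consistency for general species sampling priors under two assumptions. The prediction rule must be smooth, in that one more observation changes it uniformly little, and the atoms of the true distribution must be uniformly separated. The variant in Ghosal and van der Vaart (2017, Chapter 14) also uses a smoothness hypothesis.

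Other results concern particular families. De Blasi, Lijoi and Prünster (2013) treat Gibbs-type priors whose probability of a new species converges. Zhang and Hu (2023) treat normalized random measures under a monotonicity condition on the Lévy intensity. Hjort (2000) considers stick-breaking priors, and Freedman and Diaconis (1983) and Linero (2026) consider mixtures of Dirichlet processes. Franssen and van der Vaart (2022) obtain the limit law of the Pitman-Yor posterior.

In this paper we remove both assumptions. Smoothness serves to control the posterior variance, and we show that exchangeability already provides most of this control. If the true distribution is discrete or has infinitely many atoms, consistency in probability of the predictive distribution implies that of the posterior. In the remaining case one must add that a tie probability tends to zero. We also give an exact criterion for almost sure consistency, which has one more condition and yields the theorem of Jang, Lee and Lee as a special case.

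We then consider priors that are almost surely consistent at every distribution. This property turns out to be equivalent to the same property of the predictive distribution, with no side condition. Jang, Lee and Lee close their paper by asking for flexible families of consistent priors. We construct a family that approximates, in total variation, every species sampling prior with discrete realizations. It includes priors with power-law weights.

Section 2 fixes notation and gives two lemmas on prediction rules. Section 3 treats consistency at a given distribution, and Section 4 treats consistency at all distributions. The main technical lemma is proved in the Appendix.

## 2. Species Sampling Prior

### 2.1. Prior, prediction rule and posterior

Let $\nu$ be a diffuse probability measure on a complete separable metric space $\mathcal X$. A species sampling prior is the law $\Pi$ of

$$P=\sum_i P_i\delta_{\xi_i}+R\nu ,$$

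where the nonnegative random weights satisfy $\sum_iP_i+R=1$, and the $\xi_i$ are i.i.d. from $\nu$ and independent of the weights. The prior is *proper* if $R=0$ a.s.

Let a sample $X_1,\dots,X_n$ have distinct values $\tilde X_1,\dots,\tilde X_k$ with multiplicities $\mathbf n=(n_1,\dots,n_k)$. The prior probability of the induced partition of $\{1,\dots,n\}$ is a symmetric function $p(\mathbf n)$, the exchangeable partition probability function (EPPF). We write $\Pi=SSP(p,\nu)$. Let $\mathbf n^{j+}$ be $\mathbf n$ with one added to its $j$th entry, where $n_{k+1}=0$, and put $p_j(\mathbf n)=p(\mathbf n^{j+})/p(\mathbf n)$. The predictive distribution is

$$F_n=\sum_{j=1}^k p_j(\mathbf n)\delta_{\tilde X_j}+p_{k+1}(\mathbf n)\nu. \tag{2.1}$$

We use the standard version $\Pi_n$ of the posterior, namely the law of the directing measure of the exchangeable sequence obtained by continuing (2.1) from the data. It is defined whenever $p(\mathbf n)>0$, and $\mathbb E_n$ denotes its expectation.

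Let $F_n^x$ be the predictive distribution for the sample $X_1,\dots,X_n,x$. If that sample has zero EPPF, set $F_n^x=F_n$; such $x$ form an $F_n$-null set. Writing $Pf=\int f\,dP$, we have for bounded measurable $f$ and $g$

$$\mathbb E_nPf=F_nf,\qquad \mathbb E_n(Pf\,Pg)=\int f(x)\,F_n^xg\;F_n(dx). \tag{2.2}$$

### 2.2. Two consequences of exchangeability

Part (i) of the first lemma is a case of Muirhead's inequality. For EPPFs of product form, see also Lee and Sang (2022).

**Lemma 1.** *Suppose $p(\mathbf n)>0$, and let $f:\mathcal X\to[0,1]$ be measurable.*

(i) *If $n_i\ge n_j$, then $p_i(\mathbf n)\ge p_j(\mathbf n)$. Hence $p_j(\mathbf n)\le 1/\#\{i:n_i\ge n_j\}$ for $j\le k$.*

(ii) *Let $D$ be a set of observed values with a common multiplicity and $F_n(D)>0$. For $x,y\in D$,*

$$F_n(D)\le F_n^x(D),\qquad |F_n^xf-F_n^yf|\le F_n^x\{x\}.$$

*The second inequality also holds for any two unobserved points $x,y$.*

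**Proof.** (i) Put $t=n_i-n_j$, and obtain $\mathbf m$ from $\mathbf n$ by lowering $n_i$ to $n_j$. Then $p(\mathbf m)\ge p(\mathbf n)>0$. Given a sample with multiplicities $\mathbf m$, let $A$ and $B$ be the masses that $P$ gives to the $i$th and $j$th values. Their mixed moments are symmetric, so

$$p(\mathbf n^{i+})-p(\mathbf n^{j+})=p(\mathbf m)\,\mathbb E[A^t(A-B)]=\tfrac12p(\mathbf m)\,\mathbb E[(A^t-B^t)(A-B)]\ge0 .$$

(ii) By (2.2) and symmetry, $F_n(D)F_n^x(D)=\mathbb E_nP(D)^2\ge F_n(D)^2$. The measure $F_n^y$ is obtained from $F_n^x$ by exchanging the masses at $x$ and $y$, and the larger of these is $F_n^x\{x\}$. ∎

The next lemma bounds the posterior risk by one-step prediction errors. Its use is that one class of equally frequent values may be left out of the integral.

**Lemma 2.** *Suppose $p(\mathbf n)>0$. Let $f:\mathcal X\to[0,1]$ be measurable, let $c\in[0,1]$, and let $D$ be a possibly empty set of observed values with a common multiplicity. Then*

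$$\mathbb E_n(Pf-c)^2\le|F_nf-c|+\int_{D^c}|F_n^xf-c|\,F_n(dx)+\sum_{x\in D}F_n\{x\}F_n^x\{x\}.$$

**Proof.** Put $g(x)=F_n^xf-c$. Let $\bar f$ be the average of $f$ over $D$, or zero if $D$ is empty. By (2.2), $\int g\,dF_n=F_nf-c$ and

$$\mathbb E_n(Pf-c)^2=\int(f-c)g\,dF_n=(\bar f-c)(F_nf-c)+\int(f-\bar f)g\,dF_n .$$

Since $F_n$ is uniform on $D$, we have $\int_D(f-\bar f)\,dF_n=0$. On $D$ we may therefore replace $g$ by $g-g(y)$ for a fixed $y\in D$, and apply Lemma 1(ii). ∎

## 3. Posterior Consistency at a Given Distribution

From now on $X_1,X_2,\dots$ are i.i.d. from

$$P_0=\sum_jq_j\delta_{z_j}+\lambda\mu, \tag{3.1}$$

where the $z_j$ are distinct, $q_j>0$, and $\mu$ is diffuse. If $\lambda=0$, we set $\mu=\nu$. Let $\mathcal Z=\{z_j\}$, which may be empty, and let $\mathbb E_0$ denote expectation under $P_0^\infty$. Our only standing assumption is that the posterior is defined, that is, $p(\mathbf n)>0$ a.s. for every $n$.

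Let $d(P,Q)$ be the supremum of $|Pf-Qf|$ over 1-Lipschitz functions $f:\mathcal X\to[0,1]$. This metric induces weak convergence. The posterior is *consistent at $P_0$*, in probability or almost surely, if $\mathbb E_nd(P,P_0)\to0$ in that mode. Jang, Lee and Lee (2010) use the almost sure mode.

Let $D_n$ be the set of observations outside $\mathcal Z$ and let $m_n=\#D_n$. Almost surely, each of these occurs once. Let $\mu_n$ be their empirical distribution, with $\mu_n=\nu$ if $m_n=0$. Consider the conditions

$$d(F_n,P_0)\to0, \tag{3.2}$$

$$T_n=\sum_{x\in D_n}F_n\{x\}F_n^x\{x\}\to0, \tag{3.3}$$

$$U_n=\sum_j(F_n\{z_j\}-q_j)^+\,d(F_n^{z_j},P_0)\to0. \tag{3.4}$$

**Theorem 1.** *Let $SSP(p,\nu)$ be any species sampling prior, and let $P_0$ be any distribution under which its posterior is defined.*

(i) *The posterior is consistent in probability at $P_0$ if and only if (3.2) and (3.3) hold in probability.*

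(ii) *It is almost surely consistent at $P_0$ if and only if (3.2), (3.3) and (3.4) hold almost surely.*

(iii) *If $P_0$ is discrete or has infinitely many atoms, then (3.3) always holds almost surely.*

**Remark 1.** The quantity $T_n$ is the predictive probability that the next two observations both repeat the same point of $D_n$. The smoothness assumption of Jang, Lee and Lee is

$$S_n=\max_{i\le k}\sum_{j\le k}|p_j(\mathbf n)-p_j(\mathbf n^{i+})|\to0\quad\text{a.s.}$$

It implies (3.3), since $T_n\le S_n+1/m_n$ when $m_n\ge1$.

**Remark 2.** Condition (3.4) involves only the predictive mass on the atoms in excess of their true mass. The proof of Theorem 2 shows that it follows from (3.2) when the limit points of $\mathcal Z$ form a $P_0$-null set. We do not know whether it can be omitted from (ii) for every $P_0$.

The proof needs one more lemma. Fix a 1-Lipschitz $f:\mathcal X\to[0,1]$ and put

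$$\varepsilon_n=|F_nf-P_0f|,\qquad e_n(x)=|F_n^xf-P_0f|,$$

so that $e_n(X_{n+1})=\varepsilon_{n+1}$. For $r\ge1$, let $D_{n,r}$ be the set of values seen exactly $r$ times, and let $N_{j,n}$ be the multiplicity of $z_j$. For $n\ge2$ put $h=\lceil\log n\rceil$ and $H_n=\#\{j:N_{j,n}>h\}$. If $\mathcal Z$ is infinite, then $H_n\to\infty$ a.s. By Lemma 1(i),

$$F_n\{x\}\le 1/H_n\quad\text{and}\quad F_n^x\{x\}\le1/H_n\qquad\text{for }x\in D_{n,r},\ r\le h. \tag{3.5}$$

**Lemma 3.** *Suppose $\mathcal Z$ is infinite and $\mathbb E_0\varepsilon_n\to0$. For every $K\ge1$ there are nonrandom integers $1\le r_n\le h$ such that*

$$\limsup_{n\to\infty}\ \mathbb E_0\sum_{r\ne r_n}\int_{D_{n,r}}e_n\,dF_n\le\frac{14}{\sqrt K}.$$

The proof is in the Appendix.

**Proof of Theorem 1.** If $\lambda=0$ then $T_n=0$, and if $\mathcal Z$ is infinite then $T_n\le1/H_n$ by (3.5). This proves (iii). The remaining limits are in the mode under consideration.

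*Necessity.* By convexity, $d(F_n,P_0)\le\mathbb E_nd(P,P_0)$. By (2.2), $F_n\{z\}F_n^z=\mathbb E_n[P\{z\}P]$, so

$$U_n\le\sum_j\mathbb E_n[P\{z_j\}\,d(P,P_0)]\le\mathbb E_nd(P,P_0).$$

For (3.3), suppose $\lambda>0$ and fix $\eta>0$. The support of $\mu$ contains a point outside $\mathcal Z$, so there is a closed ball $B$ with $\mu(B)>0$ and $P_0(B)<\eta$. All terms of $T_n$ are equal, and hence

$$T_n\,\mu_n(B)=\mathbb E_n\sum_{x\in D_n\cap B}P\{x\}^2\le\mathbb E_n[P(B)P(D_n\cap B)]\le\eta\,\mu_n(B)+\Pi_n\{P(B)\ge\eta\}.$$

The set $\{P:P(B)<\eta\}$ is a weak neighborhood of $P_0$, so the last term tends to zero. As $\mu_n(B)\to\mu(B)>0$, we get $T_n\le\eta+o(1)$.

*Sufficiency.* A countable family of 1-Lipschitz functions into $[0,1]$ determines weak convergence. It therefore suffices to prove $\mathbb E_n(Pf-P_0f)^2\to0$ for the fixed $f$.

If $Y_n\ge0$ is a function of $X_1,\dots,X_n$ and $P_0(B)>0$, then

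$$Y_nI(X_{n+1}\in B)\to0\quad\text{implies}\quad Y_n\to0. \tag{3.6}$$

In probability this follows from independence. Almost surely it follows from Lévy's conditional Borel-Cantelli lemma, applied to the events $\{Y_n>\eta,\ X_{n+1}\in B\}$. Since $\varepsilon_n\to0$, taking $B=\{z_j\}$ gives

$$e_n(z_j)\to0\quad\text{for every }j. \tag{3.7}$$

We next show that

$$p_{k+1}(\mathbf n)\int e_n\,d\nu\to0. \tag{3.8}$$

If $\lambda>0$, Lemma 1 shows that $e_n$ varies by at most $1/(m_n+1)$ over unobserved points. Thus, almost surely,

$$I(X_{n+1}\notin\mathcal Z)\int e_n\,d\nu\le\varepsilon_{n+1}+\frac1{m_n+1},$$

and (3.6) applies. If $\lambda=0$, fix $0<\eta<1$ and take an open neighborhood $O$ of finitely many atoms with $P_0(O^c)<\eta$ and $\nu(O)<\eta$. By (3.2), $(1-\eta)p_{k+1}(\mathbf n)\le F_n(O^c)\le\eta+o(1)$. Hence $p_{k+1}(\mathbf n)\to0$, and (3.8) holds again.

Lemma 2 with $D=D_n$, together with (3.2), (3.3) and (3.8), now gives

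$$\mathbb E_n(Pf-P_0f)^2\le\sum_jF_n\{z_j\}e_n(z_j)+o(1).$$

The sum is at most $\sum_jq_je_n(z_j)+U_n$, so (3.7) proves (ii). If $\mathcal Z$ is finite, the sum tends to zero by (3.7) alone, which proves (i) in that case.

If $\mathcal Z$ is infinite, apply Lemma 2 with $D=D_{n,r_n}$ instead. Its last term is at most $\min(1,1/H_n)$ by (3.5). By (3.8) and Lemma 3,

$$\limsup_n\mathbb E_0\mathbb E_n(Pf-P_0f)^2\le14/\sqrt K .$$

Letting $K\to\infty$ completes the proof of (i). ∎

Under a mild condition on the atoms, the criterion can be written in terms of the prediction probabilities alone. Put

$$\alpha_n=\sum_j|F_n\{z_j\}-q_j|,$$

and let $\mathcal Z'$ be the set of limit points of $\mathcal Z$.

**Theorem 2.** *In the setting of Theorem 1, and in either mode of convergence, the following conditions together imply consistency at $P_0$:*

$$\alpha_n\to0;\qquad T_n\to0;\qquad p_{k+1}(\mathbf n)\to0\ \text{ or }\ \mu=\nu .$$

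*If $P_0(\mathcal Z')=0$, they are also necessary.*

**Remark 3.** Since $\sum_j|N_{j,n}/n-q_j|\to0$ a.s., the condition $\alpha_n\to0$ is equivalent to (4.5) of Jang, Lee and Lee (2010). Their separability assumption makes $\mathcal Z'$ empty. By Remark 1, their Theorem 4 is therefore a special case of Theorem 2. By Theorem 1(iii), its smoothness assumption can simply be deleted unless $P_0$ has a diffuse part and only finitely many atoms.

**Proof of Theorem 2.** By Theorem 1, two claims suffice.

(a) *If $\alpha_n\to0$, then (3.4) holds, and (3.2) holds if and only if $p_{k+1}(\mathbf n)\to0$ or $\mu=\nu$.*

Clearly $U_n\le\alpha_n$. We have

$$F_n=\sum_jF_n\{z_j\}\delta_{z_j}+F_n(D_n)\mu_n+p_{k+1}(\mathbf n)\nu,$$

and $F_n(D_n)+p_{k+1}(\mathbf n)\to\lambda$. Hence $F_nf-P_0f=p_{k+1}(\mathbf n)(\nu f-\mu f)+o(1)$, which proves (a).

(b) *If $P_0(\mathcal Z')=0$, then (3.2) implies $\alpha_n\to0$.*

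Passing to subsequences in the case of convergence in probability, we may work on a sample path where $F_n\to P_0$ and $\mu_n\to\mu$ weakly. The set $\mathcal Z\cup\mathcal Z'$ is closed, so $\limsup F_n(\mathcal Z)\le1-\lambda$. No atom lies in $\mathcal Z'$. For a small open ball $O$ around $z_j$, it follows that

$$q_j\le\liminf F_n(O)\le\liminf F_n\{z_j\}+\mu(\bar O)+\nu(O).$$

Shrinking $O$ gives $\liminf F_n\{z_j\}\ge q_j$. By dominated convergence,

$$\alpha_n=F_n(\mathcal Z)-(1-\lambda)+2\sum_j(q_j-F_n\{z_j\})^+\to0. \qquad ∎$$

**Example 1 (The tie condition is needed).** Take the nonrandom weights $P_i=2^{-i}$ and a diffuse $P_0$. The prior probability of $n$ distinct values is $n!\prod_{i\le n}(2^i-1)^{-1}$. Thus $p_{k+1}(\mathbf n)=(n+1)/(2^{n+1}-1)\to0$, and (3.2) and (3.4) hold. But the posterior is carried by the weakly closed set of measures with an atom of mass at least $1/2$, so it is inconsistent.

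**Example 2 (The positions of the atoms can matter).** Let $q_j=2^{-j}$, and write $k_n$ for the number of distinct values in the sample. For $L\ge1$ define the decreasing weights

$$w_j^{(L)}=q_j-\tfrac18I(j=1)+\gamma_L,\quad j\le L,\qquad \gamma_L=(\tfrac18+2^{-L})/L .$$

Choose integers $t_L$ with $P_0^\infty(k_{t_L}\le L)\le2^{-L}$. Let the prior use the weights $w^{(L)}$ with probability $\pi_L>0$, where $\sum_{L'>L}\pi_{L'}\le\pi_L\gamma_L^{t_L}/L$.

By the Borel-Cantelli lemma, $n<t_{k_n}$ eventually, a.s. The likelihood of the observed partition is zero for $L<k_n$, at least $\gamma_L^n$ for $L=k_n$, and always at most one. So the posterior probability of $L=k_n$ tends to one.

Given $L=k_n$, the weights are matched to the observed values with probability proportional to $\prod_jP\{z_j\}^{N_{j,n}}$. Fix $j$, and consider the matchings in which $z_i$ receives $w_i^{(L)}$ for $i<j$ but not for $i=j$. Exchanging two weights so that $z_j$ receives $w_j^{(L)}$ multiplies the probability by at least $e^{cn}$, for some $c>0$ and all large $n$. This map is at most $n$-to-one. By induction on $j$, in posterior probability, $P\{z_1\}\to3/8$ and $P\{z_j\}\to q_j$ for $j\ge2$, while $P(\mathcal Z)\to1$.

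If $z_j\to z_1$, the posterior is therefore almost surely consistent, although $\alpha_n\not\to0$. If the $z_j$ converge to a point outside $\mathcal Z$, it is inconsistent by Theorem 2. The multiplicities have the same law in the two cases. So a criterion valid for all $P_0$ must involve the positions of the atoms, as (3.2) does.

## 4. Posterior Consistency at All Distributions

Call a prior *universally consistent* if its posterior is defined and almost surely consistent at every $P_0$. The posterior is defined under every $P_0$ exactly when $p$ is strictly positive. Put

$$C_n=C_n(\mathbf n)=\sum_{j=1}^k\Big|p_j(\mathbf n)-\frac{n_j}n\Big| .$$

Proposition 2 of Jang, Lee and Lee (2010) shows that $C_n\to0$ is sufficient for consistency under smoothness. Example 1 shows that it is not sufficient by itself at a given $P_0$. When required at all $P_0$, it is both necessary and sufficient.

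**Theorem 3.** *For a species sampling prior with strictly positive EPPF, the following are equivalent.*

(i) *The prior is universally consistent.*

(ii) *For every $P_0$, $F_n\to P_0$ weakly, $P_0^\infty$-a.s.*

(iii) *For every $P_0$, $C_n\to0$, $P_0^\infty$-a.s.*

**Proof.** Theorem 1 shows that (i) implies (ii). Also, $C_n=\alpha_n+|F_n(D_n)-\lambda|+o(1)$ a.s. Hence $C_n\to0$ if and only if $\alpha_n\to0$ and $p_{k+1}(\mathbf n)\to0$.

Assume (ii). The law of the sequence $(C_n)$ depends on $P_0$ only through $(q_j)$. Since $\mathcal X$ carries a diffuse measure, it has a nonisolated point. We may thus move the atoms so that they have at most one limit point, which is not an atom. If $\lambda>0$, we may also take $\mu=\nu(\cdot\,|B)$ with $0<\nu(B)<1$. Claims (a) and (b) above then give (iii); for $\lambda=0$, use $p_{k+1}(\mathbf n)\le\alpha_n$.

Assume (iii). By Theorem 2, it remains to prove $T_n\to0$ a.s. when $\lambda>0$. By the Hewitt-Savage law this event has probability zero or one, so we may condition on $X_1\notin\mathcal Z$. Put

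$$a_{n,l}=\mathbb E_nP\{X_1\}^l=\frac{p(1+l,n_2,\dots,n_k)}{p(1,n_2,\dots,n_k)} .$$

Fix $0<\eta<1$ and $z\notin\mathcal Z$. Generate $X_2,X_3,\dots$ by deleting all copies of $z$ from an i.i.d. sequence with law $\eta\delta_z+(1-\eta)P_0$. Let $L_n$ be the number of copies deleted before $X_n$, so that $L_n/n\to\eta/(1-\eta)$ a.s.

In the full sequence, just after $X_n$ is drawn, the multiplicities are $(L_n,n_2,\dots,n_k)$. The predictive probability of $z$ is then $a_{n,L_n}/a_{n,L_n-1}$, and by (iii) it tends to $\eta$. Jensen's inequality gives

$$a_{n,L_n}^{1/L_n}\le a_{n,L_n}/a_{n,L_n-1}\le2\eta$$

eventually. By Markov's inequality, $\Pi_n(P\{X_1\}>4\eta)\le2^{-L_n}$. Since $m_na_{n,1}\le1$,

$$T_n=m_na_{n,2}\le4\eta+n2^{-L_n}.$$

Let $n\to\infty$, and then let $\eta\to0$ along a sequence. ∎

We now construct universally consistent priors. Let $\theta$ be a positive integer random variable with

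$$w_m=\mathbb P(\theta=m)>0,\qquad w_{m+1}/w_m\to0, \tag{4.1}$$

and put $M_a=\mathbb E\theta^a$. Given $\theta$, let $Q^0$ be a Dirichlet process $DP(\theta\nu)$. Linero (2026) proves consistency at continuous distributions for similar light-tailed mixtures of Dirichlet processes. The next theorem shows that a second species sampling process can be added to $Q^0$. For a species sampling prior, let $v_a$ denote the probability that the first $a$ observations are distinct.

**Theorem 4.** *Assume (4.1). Let $Q\sim SSP(p^Q,\nu)$ satisfy*

$$\kappa_a=(a!\,v_a/M_a)^{1/a}\to0 .$$

*Let $W\in[0,1]$ be a random variable whose support contains zero, with $Q$, $W$ and $(\theta,Q^0)$ independent. Then the law of*

$$P=WQ+(1-W)Q^0$$

*is a universally consistent species sampling prior. Moreover, $C_n(\mathbf n)\to0$ uniformly over all $\mathbf n$ with sum $n$.*

**Proof.** The weights of $P$ are independent of its i.i.d. locations, so its law is a species sampling prior. Let $p$ and $p^0$ be the EPPFs of $P$ and $Q^0$, and put

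$$p^*(\mathbf n)=\frac{M_k}{n!}\prod_{j=1}^k(n_j-1)! .$$

We first show that $p$, $p^0$ and $p^*$ agree up to factors $e^{o(n)}$. All such factors below are uniform in the sample.

*Comparison of $p^0$ and $p^*$.* The EPPF of the Dirichlet process gives

$$p^0(\mathbf n)=\frac{\prod_j(n_j-1)!}{n!}\sum_mw_mm^k\binom{n+m-1}{n}^{-1}\le p^*(\mathbf n).$$

Fix $0<\eta\le1/2$ and let $l=\lceil\eta n\rceil$. Consider the laws of $m$ proportional to $w_mm^k$ and to $w_mm^k/\binom{n+m-1}n$. The second is the posterior of $\theta$ under $p^0$. For both, the ratio of the masses at $m+1$ and $m$ is at most $e^{n/m}w_{m+1}/w_m$. For large $n$ this is at most $\eta$ for all $m\ge l$. Hence

$$\text{both laws give }\{m>2l\}\text{ probability at most }\eta^l. \tag{4.2}$$

It follows that $p^0\ge(1-\eta^l)\binom{n+2l}n^{-1}p^*$. As $\eta$ is arbitrary, $p^0=e^{o(n)}p^*$.

*Comparison of $p$ and $p^*$.* Values drawn from $Q$ and from $Q^0$ are a.s. different. Therefore

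$$p(\mathbf n)=\sum_{A\subset\{1,\dots,k\}}\mathbb E[W^r(1-W)^{n-r}]\,p^Q(\mathbf n_A)\,p^0(\mathbf n_{A^c}),\qquad r=\sum_{j\in A}n_j,$$

where $\mathbf n_A=(n_j)_{j\in A}$ and an EPPF with no arguments equals one. The term $A=\emptyset$ gives $p\ge\mathbb E(1-W)^n\,p^0=e^{o(n)}p^0$.

Let $\#A=a\ge1$. At least $r!/(a!\prod_An_j!)$ partitions of $r$ points have block sizes $\mathbf n_A$. Under each of them, some $a$ of the $r$ draws are distinct. Hence

$$p^Q(\mathbf n_A)\le\binom ra v_a\,\frac{a!\prod_An_j!}{r!}.$$

We also have $W^r(1-W)^{n-r}\le\binom nr^{-1}$, $p^0\le p^*$, $M_aM_{k-a}\le M_k$, and $\prod_An_j\le(n/a)^a$. The term indexed by $A$ is therefore at most $p^*(\mathbf n)\binom na(n/a)^a\kappa_a^a$. Summing over $A$,

$$p(\mathbf n)\le p^*(\mathbf n)\Big[1+\sum_{a=1}^n\{(en/a)^3\kappa_a\}^a\Big].$$

For large $n$, the terms with $a\ge\eta n$ are at most one. The others are at most $\{c(e/\eta)^3\}^{\eta n}$, where $c=\max(1,\sup_a\kappa_a)$. As $\eta$ is arbitrary, the bracket is $e^{o(n)}$. Thus $p=e^{o(n)}p^0$.

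*Comparison of the posteriors.* Let $\mathbb E_n^0$ be posterior expectation under $p^0$, let $G_n$ be the empirical distribution, and let $B$ be a Borel set. The moment $\mathbb E_nP(B)^l$ is the probability that the next $l$ draws fall in $B$. It is a sum of terms $\nu(B)^sp(\mathbf n')/p(\mathbf n)$, over extensions of the partition to $n+l$ points that enlarge only blocks with values in $B$ or form new blocks, $s$ in number. The same sum with $p^0$ gives $\mathbb E_n^0P(B)^l$. Hence

$$F_n(B)^l\le\mathbb E_nP(B)^l\le e^{o(n)}\,\mathbb E_n^0P(B)^l .$$

Given $\theta\le2l$, the last moment equals

$$\prod_{i=0}^{l-1}\frac{\theta\nu(B)+nG_n(B)+i}{\theta+n+i}\le\Big(G_n(B)+\frac{3l}n\Big)^l .$$

By (4.2), $F_n(B)\le e^{o(n)/l}\{G_n(B)+3l/n+\eta\}$. So $F_n(B)-G_n(B)\le4\eta+o(1)$, uniformly in $B$ and in the sample. Since $C_n\le2\sup_B\{F_n(B)-G_n(B)\}$, we get $C_n\to0$ uniformly, and Theorem 3 applies. ∎

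**Corollary 5.** *Let $\Pi$ be a species sampling prior with base measure $\nu$.*

(i) *There are $0<c<1$ and a species sampling prior $\Pi'$ with base measure $\nu$ such that $c\Pi+(1-c)\Pi'$ is universally consistent if and only if $v_a^{1/a}\to0$ under $\Pi$. In that case, one mixture of Dirichlet processes $\Pi'$ works for all $c$.*

(ii) *The prior $\Pi$ is a total variation limit of universally consistent species sampling priors if and only if it is proper.*

(iii) *If $\Pi$ is the Pitman-Yor prior $PY(\sigma,b,\nu)$ with $0<\sigma<1$ and $b>-\sigma$, the approximating priors in (ii) can be chosen mutually absolutely continuous with $\Pi$.*

**Proof.** At a diffuse $P_0$ we have $C_n=v_{n+1}/v_n$. By Theorem 3, every universally consistent species sampling prior has $v_a^{1/a}\to0$. This property passes to mixture components, and it forces properness because $v_a\ge\mathbb ER^a$. Properness is preserved by total variation limits. This proves necessity in (i) and (ii).

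For sufficiency in (i), choose $0<\gamma_a\le1$ decreasing to zero with $v_a^{1/a}\le\gamma_a^2$. Put $w_m=c_0\gamma_1\cdots\gamma_m$, with $c_0$ the normalizing constant. Then (4.1) holds and $M_a\ge w_aa^a\ge c_0\gamma_a^a\,a!$, so $\kappa_a\to0$. Apply Theorem 4 with $W$ Bernoulli$(c)$.

For sufficiency in (ii), let $t_J$ be the total weight outside the $J$ largest atoms. If $a$ draws are distinct, at least half of them avoid the $\lfloor a/2\rfloor$ largest atoms. Hence

$$v_a\le2^a\,\mathbb E\,t_{\lfloor a/2\rfloor}^{a/2}. \tag{4.3}$$

Fix $0<\eta<1$. By Egorov's theorem there are increasing events $E_i$, determined by the ranked weights, with $\Pi(E_1)>1-\eta$ and $\Pi(E_i)\to1$, on each of which $t_J\to0$ uniformly. Each $\Pi(\cdot\,|E_i)$ is a species sampling prior. By (4.3), its probabilities $v_a^{(i)}$ satisfy $\sup_aL^av_a^{(i)}<\infty$ for every $L$.

Choose $c_i>0$ summing to one, with $c_1>1-\eta$ and $\sum_ic_i\sup_ai^av_a^{(i)}<\infty$. The prior $\tilde\Pi=\sum_ic_i\Pi(\cdot\,|E_i)$ is equivalent to $\Pi$ and within $2\eta$ of it in total variation. Splitting the sum at $i=L$ shows that $\sup_aL^a\tilde v_a<\infty$ for every $L$. Thus $\tilde v_a^{1/a}\to0$, and (i) with $c$ near one proves (ii).

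For (iii), take $Q\sim\tilde\Pi$ and choose $\theta$ as in (i). Let $W=1$ with probability $1-\eta$, and let $W$ be uniform on $(0,1)$ otherwise. The resulting prior is universally consistent, lies within $3\eta$ of $\Pi$, and dominates $\Pi$. It remains to show that, for uniform $W$ and fixed $\theta$, the law of $WQ+(1-W)Q^0$ is dominated by $\Pi$.

Let $S$ and $\Gamma$ be independent completely random measures with base measure $\nu$ and Lévy densities $s^{-1-\sigma}$ and $\theta s^{-1}e^{-s}$. The normalization of $S$ has law $PY(\sigma,0,\nu)$, which is equivalent to $\Pi$ (Pitman and Yor (1997)). Two Poisson processes with positive intensity densities $\rho_1,\rho_2$ have equivalent laws if $\int(\sqrt{\rho_1}-\sqrt{\rho_2})^2<\infty$ (Takahashi (1990)). For $S$ and $S+\Gamma$, this integral is at most $\theta^2\int_0^\infty s^{\sigma-1}e^{-2s}ds<\infty$. So the normalization of $S+\Gamma$ also has a law equivalent to $\Pi$.

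This normalization is $W'Q'+(1-W')Q^0$, where $Q'$ and $Q^0$ are the normalizations of $S$ and $\Gamma$, and $W'=S(\mathcal X)/\{S(\mathcal X)+\Gamma(\mathcal X)\}$. The gamma variable $\Gamma(\mathcal X)$ is independent of $(S,Q^0)$. Hence $W'$ has a positive density on $(0,1)$ given $(Q',Q^0)$. The laws of $(W',Q',Q^0)$ and $(W,Q,Q^0)$ are therefore equivalent, which proves (iii). ∎

**Example 3 (A consistent power-law prior).** Fix $0<\sigma<1$. Let $Q$ have nonrandom weights proportional to $i^{-1/\sigma}$, let $W$ be uniform on $(0,1)$, and let $\theta-1$ be Poisson with mean one. By (4.3), $v_a^{1/a}=O(a^{-(1/\sigma-1)/2})$. Taking $m=\lceil a/\log a\rceil$ in $M_a\ge w_mm^a$ gives $M_a^{1/a}\ge ca/\log a$ for some $c>0$. So $\kappa_a\to0$, and $WQ+(1-W)Q^0$ is universally consistent. The ranked weights of $Q^0$ decay exponentially, so the $i$th largest weight of $P$ is a.s. of order $i^{-1/\sigma}$, as for the Pitman-Yor process.

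## 5. Conclusion

The consistency of a species sampling prior can be characterized without smoothness of its prediction rule or separation of the true atoms. In probability, only a tie condition has to be added to the consistency of the predictive distribution. For almost sure consistency at all distributions, nothing has to be added. For almost sure consistency at one distribution our criterion is exact, but it remains open whether (3.4) is redundant when $P_0(\mathcal Z')>0$.

Universally consistent species sampling priors are dense in total variation among the proper ones. By Corollary 5(iii), every almost sure property of a Pitman-Yor process with positive discount, including its power law, is shared by such a prior.

## Appendix: Proof of Lemma 3

Write $N_j=N_{j,n}$ and $b_{n,j}(r)=P_0^\infty(N_{j,n}=r)$, and take $n$ large. For a nonnegative symmetric function $\phi$ of $n+1$ observations and $0\le r\le n$,

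$$\frac{\mathbb E_0[\phi(X_1,\dots,X_n,z_j)I(N_{j}=r)]}{b_{n,j}(r)}=\frac{\mathbb E_0[\phi(X_1,\dots,X_{n+1})I(N_{j,n+1}=r+1)]}{b_{n+1,j}(r+1)} . \tag{A.1}$$

Indeed, both sides are the mean of $\phi$ at $r+1$ copies of $z_j$ and $n-r$ draws from $P_0(\cdot\,|\{z_j\}^c)$. We also use

$$\frac{b_{n,j}(r)}{b_{n+1,j}(r+1)}=\frac{r+1}{(n+1)q_j}, \tag{A.2}$$

the identity behind the Good-Turing estimator (Good (1953)). Call an observed atom $z_j$ *ordinary* if $N_j\le12nq_j$, and *overrepresented* otherwise.

*Step 1. Ordinary atoms.* For $1\le r\le12nq_j$, the ratio (A.2) is at most 24. By Lemma 1(ii), $F_n\{z_j\}\le F_n^{z_j}\{z_j\}$. Apply (A.1) to $\phi=F_{n+1}\{z_j\}\varepsilon_{n+1}$ and sum over $r$ and $j$. This gives

$$\mathbb E_0\sum_{z_j\text{ ordinary}}F_n\{z_j\}e_n(z_j)\le24\,\mathbb E_0\varepsilon_{n+1}\to0 .$$

*Step 2. Choice of $r_n$, and multiplicities above it.* Let $s$ be the least integer exceeding both $h$ and $12nq_j$. Then

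$$P_0^\infty(N_j\ge s)\le(enq_j/s)^s\le enq_j4^{-h}.$$

Summing over $j$, the probability that some overrepresented atom has multiplicity above $h$ is at most $en4^{-h}\to0$.

For $r\ge1$ put

$$\pi_j(r)=P_0^\infty(r\le N_j\le h,\ N_j>12nq_j),\qquad\beta(r)=\sum_j\pi_j(r)\le n .$$

Let $r_n$ be the largest $r$ with $\beta(r)\ge K$, and let $r_n=1$ if there is none. Then $r_n\le h$ and $\beta(r_n+1)<K$. So the number of overrepresented atoms with multiplicity in $(r_n,h]$ has mean less than $K$. By (3.5), their total predictive mass tends to zero in probability, and hence in mean.

Almost surely, every value with multiplicity above $r_n\ge1$ is an atom. Together with Step 1, this shows

$$\mathbb E_0\sum_{r>r_n}\int_{D_{n,r}}e_n\,dF_n\to0. \tag{A.3}$$

It remains to treat $1\le r<r_n$. We may assume $r_n\ge2$, so that $\beta(r_n)\ge K$.

*Step 3. Two concentrated sums.* Put $\omega_j=\pi_j(r_n)/\beta(r_n)$, so that $\sum_j\omega_j=1$. For $1\le r<r_n$ define

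$$A_r=\sum_j\omega_j\frac{I(N_{j}=r)}{b_{n,j}(r)},\qquad A_r'=\sum_j\omega_j\frac{I(N_{j,n+1}=r+1)}{b_{n+1,j}(r+1)} .$$

Both have mean one. We bound their variances.

Suppose $\omega_j>0$. Then $q_j\le h/(12n)\le1/2$. Let $s$ now be the least integer with $s\ge r_n$ and $s>12nq_j$. For $1\le i\le n$,

$$\frac{b_{n,j}(i)}{b_{n,j}(i-1)}\le\frac{2nq_j}i\le\frac s{6i}.$$

Therefore $\pi_j(r_n)\le2b_{n,j}(s)$. For $r\le r_n$, the inequality $s!/r!\ge(s/e)^{s-r}$ gives

$$b_{n,j}(s)\le(e/6)^{s-r}b_{n,j}(r)\le2^{r-r_n}b_{n,j}(r).$$

Also $b_{n+1,j}(r+1)\ge b_{n,j}(r+1)/2$. Hence, for $r<r_n$,

$$\max\Big\{\frac{\omega_j}{b_{n,j}(r)},\ \frac{\omega_j}{b_{n+1,j}(r+1)}\Big\}\le\frac8K\,2^{r-r_n}. \tag{A.4}$$

For $i\ne j$, use $\binom{n-r}r\le\binom nr$ and $1-q_i-q_j\le(1-q_i)(1-q_j)$ in the multinomial formula. When $\omega_i\omega_j>0$, this gives

$$\frac{P_0^\infty(N_i=N_j=r)}{b_{n,i}(r)\,b_{n,j}(r)}\le\{(1-q_i)(1-q_j)\}^{-r}=1+O(h^2/n),$$

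uniformly in $i$, $j$ and $r\le h$. The same holds with $(n+1,r+1)$ in place of $(n,r)$. Bounding the diagonal terms by (A.4), both variances are at most $8\cdot2^{r-r_n}/K+O(h^2/n)$. Consequently

$$\sum_{r<r_n}\big(\mathbb E_0|A_r-1|+\mathbb E_0|A_r'-1|\big)\le2\sqrt{\frac8K}\sum_{i\ge1}2^{-i/2}+O\Big(\frac{h^2}{\sqrt n}\Big)\le\frac{14}{\sqrt K}+o(1). \tag{A.5}$$

*Step 4. Multiplicities below $r_n$.* Put $Y_r=F_n(D_{n,r})\min_{D_{n,r}}e_n$, with $Y_r=0$ if $D_{n,r}$ is empty. By Lemma 1(ii) and (3.5), $e_n$ varies by at most $1/H_n$ on each such class of positive predictive mass. Thus

$$\sum_{r<r_n}\int_{D_{n,r}}e_n\,dF_n\le\min(1,1/H_n)+\sum_{r<r_n}Y_r. \tag{A.6}$$

Let $\phi_r=F_{n+1}(D_{n+1,r}\cup D_{n+1,r+1})\,\varepsilon_{n+1}$. This is a symmetric function of $n+1$ observations, with $\phi_r\le1$ and $\sum_r\phi_r\le2\varepsilon_{n+1}$. If $N_j=r$, Lemma 1(ii) gives

$$Y_r\le F_n^{z_j}(D_{n,r})\,e_n(z_j)\le\phi_r(X_1,\dots,X_n,z_j).$$

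By (A.1), $\mathbb E_0(A_rY_r)\le\mathbb E_0(A_r'\phi_r)$. Since $Y_r$ and $\phi_r$ lie in $[0,1]$,

$$\mathbb E_0Y_r\le\mathbb E_0\phi_r+\mathbb E_0|A_r-1|+\mathbb E_0|A_r'-1| .$$

Summing over $r<r_n$ and using (A.5),

$$\mathbb E_0\sum_{r<r_n}Y_r\le2\,\mathbb E_0\varepsilon_{n+1}+\frac{14}{\sqrt K}+o(1).$$

With (A.3) and (A.6), this proves the lemma. ∎
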